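# Maximally Permissive Shield Decentralization for Every Centralized Shield

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized shields keep learning agents safe without communication. Melcer, Amato and Tripakis showed how to decompose a centralized shield into safe individual shields, but proved the result maximally permissive only for Cartesian and unambiguous inputs. We remove both conditions. For every input and any number of agents, we construct a computable decentralized shield that is maximally permissive, and that remains so when executions are cut off at any horizon. If the state becomes common knowledge at bounded intervals, the individual shields are finite automata of size linear in the input. In general they are programs that use $O(t)$ bits of memory between steps and doubly exponential time at step $t$. We prove that both costs are necessary for maximality at every horizon, even for one fixed two-agent input.

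## 1 Introduction

A shield restricts a reinforcement learning agent to actions that preserve a safety specification [3, 7]. When several agents cannot communicate, each needs its own shield, which does not see the actions of the others. These shields should forbid as little as possible, since a forbidden behavior can be neither explored nor learned.

Melcer, Amato and Tripakis [12] study agents that all observe the same safety-relevant label. Their main theorem turns any centralized shield into a safe, deadlock-free decentralized shield. They prove the output maximally permissive when the input is *Cartesian* (its safe joint actions form product sets) and *unambiguous* (the agents can always identify its state). They leave maximal permissiveness for arbitrary inputs as an open problem.

The difficulty is that each free choice gives an agent private information. The choice may be safe now and still leave the team unable to coordinate later. Coordination with private information is undecidable in general [17, 18].

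Our main contribution is a decomposition that is maximally permissive for every input (Theorem 1). It grants permissions in chronological order. To test a new permission, it is enough to look for a continuation in which nobody has any further choice. Such a continuation creates no new private information, so the test is a finite safety game.

We then show that the memory and running time have the right order of growth for this guarantee (Theorem 2). Finally, we show that no algorithm can always reach maximality by enlarging the output of [12] (Theorem 3).

## 2 Related Work

Multi-agent shielding was studied with communication in [10] and without it in [12]. Later methods handle private observations [13, 20] or use assume-guarantee reasoning [8]. Adalat et al. [1, 2] certify libraries of contracts and give conditions under which optimal safe return is preserved. Several of these methods allow more general observations than ours. To our knowledge, none guarantees maximality among all decentralized shields for arbitrary inputs, even with shared labels.

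In supervisory control, maximal supervisors under partial observation can be built online by enabling events greedily [4], and maximality of a single supervisor can be verified [21]. For several supervisors, Overkamp and van Schuppen [15] characterize maximal solutions as strong Nash equilibria. Their procedure seeks an ordinary Nash equilibrium and is not guaranteed to halt.

We use several existing ideas. Adding one action at a time comes from [4, 12]. Our lookahead game follows the common-information approach [14] and is related to synthesis in broadcast environments [19]. Our condition for finite memory is the bounded knowledge gap of Berwanger and Mathew [6], who used it to find winning strategies. The lower bounds check a computation through two privately addressed agents, as in [5, 16]. In our setting the agents choose these addresses themselves, and maximality forces the shield to allow all of them.

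## 3 Preliminaries

We use the model of [12]. A multi-agent Markov decision process (MMDP) $\mathcal M$ has agents $1,\dots,n$, states $\mathbb S$, a finite joint action set $\mathbb A=\prod_i\mathbb A_i$, a transition distribution $T$, and an initial distribution $b_0$. We assume $|\mathbb A_i|\ge2$. Rewards play no role here. As in Theorem 1 of [12], every joint action is available in every state.

A function $f:\mathbb S\to L$ maps states to a finite set of labels, which every agent observes. A *label trace* of $\mathcal M$ is the word $(l_1,a_1)\cdots(l_t,a_t)$ of labels and joint actions along an execution. The *view* $\pi_i(w)$ of a trace $w$ keeps all labels and only the actions of agent $i$.

A *centralized shield* $\phi^g$ is a deterministic finite automaton (DFA) over $L\times\mathbb A$, with transition function $\delta^g$, whose language is nonempty and prefix-closed. Let $\mathcal C^g(g,l)$ be the set of joint actions that lead from state $g$ to an accepting state on label $l$. The shield must be deadlock-free: $\mathcal C^g(g,f(s))\ne\emptyset$ whenever the shielded MMDP can reach $(s,g)$.

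## 4 Centralized Shielding

We combine the shield and the available model of the environment into one structure.

**Definition 1 (Arena)** *An* arena *consists of a finite set $Q$, an initial state $q_0$, nonempty sets $\Lambda(q)\subseteq L$ of possible labels, nonempty sets $C(q,l)\subseteq\mathbb A$ of safe actions for $l\in\Lambda(q)$, and successors $\delta(q,l,a)\in Q$ for $a\in C(q,l)$.*

A *trace* of the arena starts at $q_0$ and uses only possible labels and safe actions. We write $q(w)$ for the state reached by a trace $w$. A *step* is a pair $(w,l)$ with $l\in\Lambda(q(w))$, and its time is $|w|+1$.

There are two natural arenas for $\mathcal M$ and $\phi^g$. Both take their safe actions from $\mathcal C^g$.

- The *coarse arena* is the input used in [12]. Its states are the reachable shield states, and $\Lambda(g)$ is the set of labels that can occur with $g$. It exists even if $\mathbb S$ is infinite, and it contains every step of the shielded MMDP.
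- For finite $\mathbb S$, the *exact arena* has as states the reachable pairs $(X,g)$ with $X\subseteq\mathbb S$. Initially $X=\operatorname{supp}b_0$, and $\Lambda(X,g)=f(X)$. On $(l,a)$, the state $g$ follows $\delta^g$ and $X$ becomes $\bigcup_{s\in X,\,f(s)=l}\operatorname{supp}T(s,a)$. Its traces are exactly the label traces of $\mathcal M$ accepted by $\phi^g$.

Our algorithm accepts any arena. Both choices give safety in $\mathcal M$. The coarse arena gives maximality relative to the abstraction, and the exact arena gives maximality in $\mathcal M$ itself.

## 5 Decentralized Shielding

Let $\sigma=(\sigma_1,\dots,\sigma_n)$, where $\sigma_i$ maps a view and the current label to a subset of $\mathbb A_i$, called a *mask*. The *behavior* $B(\sigma)$ is the set of arena traces in which every individual action lies in the corresponding mask. Let $B_H(\sigma)$ consist of its traces of length at most $H$.

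**Definition 2 (Decentralized Shield)** *The tuple $\sigma$ is a* decentralized shield *if every step $(w,l)$ with $w\in B(\sigma)$ satisfies*
$$\emptyset\ne\prod_i\sigma_i(\pi_i(w),l)\subseteq C(q(w),l).$$

For either arena above, such a shield enforces $\phi^g$ in $\mathcal M$ without deadlock. It is *finite-state* if each $\sigma_i$ is given by a DFA over $L\times\mathbb A_i$. These are the decentralized shields of [12]. We also admit shields with unbounded memory, both as outputs and as competitors.

**Definition 3 (Maximality)** *A decentralized shield $\sigma$ is* maximally permissive *if no decentralized shield $\tau$ has $B(\tau)\supsetneq B(\sigma)$. It is* maximal at horizon $H$ *if none has $B_H(\tau)\supsetneq B_H(\sigma)$. It is* uniformly maximal *if it is maximal at every horizon.*

The first notion is that of [12]. Uniform maximality implies it, because an additional trace has finite length. Uniform maximality also prevents a shield from justifying a restriction by a permission that lies beyond the end of an episode.

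**Problem 1 (Maximal Shield Decomposition)** *Given an arena, construct a uniformly maximal decentralized shield.*

**Example 1 (Replay).** There is one label, and two agents each play bits. In every period of $2m$ steps they first write $m$-bit words $\alpha,\beta$ and then $m$-bit words $\alpha',\beta'$. Safety requires $\alpha=\beta\iff\alpha'=\beta'$. The centralized shield stores a clock and two equality flags, and blocks only actions that make a violation unavoidable.

With lexicographic initial choices, the algorithm of [12] allows only $(0,0)$ at each step, since any addition is unsafe or hides a flag. Yet the agents can safely write any first words, provided that each then repeats its own. This allows $4^m$ traces of length $m$ instead of one.

The cost of our algorithm depends on how long the state can stay hidden.

**Definition 4 (Span)** *Steps $(w,l)$ and $(w',l)$ are* linked *if $\pi_i(w)=\pi_i(w')$ for some $i$. A step is* certain *if all steps connected to it by chains of links have the same arena state. The arena has* span at most $d$ *if any $d$ consecutive steps of any trace include a certain one.*

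The first step is always certain. A task whose arena restarts every $d$ steps has span at most $d$, so Example 1 has span at most $2m$.

**Tables.** The agents record their uncertainty in a *table* of *depth* $k$, which is a partial map $p:\mathbb A^k\rightharpoonup Q$. An element $x$ of its domain is a *row*, and $x_i\in\mathbb A_i^k$ is agent $i$'s part of that row. Two rows are linked if they agree in some agent's part. This divides $p$ into connected *components*. We write $p|l$ for the restriction of $p$ to the rows with $l\in\Lambda(p(x))$.

A *plan* consists of maps $s_i:\mathbb A_i^k\times L^+\to\mathbb A_i$. In row $x$, after future labels $l_1\cdots l_j$, it plays $(s_i(x_i,l_1\cdots l_j))_i$.

**Definition 5 (Viability)** *A table $p$ is* viable *if some plan, started at $p(x)$ in any row $x$, plays only safe actions against every sequence of possible labels.*

Appendix A shows how to decide viability. We update tables in two ways.

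- A *rule* $\gamma$ consists of maps $\gamma_i:\mathbb A_i^k\to\mathbb A_i$. Put $\gamma(x)=(\gamma_i(x_i))_i$. The rule is *safe* at $(p,l)$ if $\gamma(x)\in C(p(x),l)$ for all rows of $p|l$. Its *successor* $p[l,\gamma]$ has depth $k$ and maps each such row $x$ to $\delta(p(x),l,\gamma(x))$.
- A *family* $\mu$ assigns a nonempty set $\mu_i(v)\subseteq\mathbb A_i$ to each $i$ and $v\in\mathbb A_i^k$. Put $\mu(x)=\prod_i\mu_i(x_i)$. The family is *safe* if $\mu(x)\subseteq C(p(x),l)$ for all rows of $p|l$. Its *expansion* $p\langle l,\mu\rangle$ has depth $k+1$ and maps $xa$ to $\delta(p(x),l,a)$, for these rows $x$ and all $a\in\mu(x)$. A safe family is *good* if its expansion is viable.

Algorithm 1 has a depth limit $d$, which may be infinite. All agents use the same fixed orders on rules and candidates.

**Algorithm 1** The individual shield $\sigma_i^d$

Initialize $p\leftarrow\{\varepsilon\mapsto q_0\}$ and $u\leftarrow\varepsilon$. At each step:

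1. Observe $l$.
2. Replace $p$ by the component of $p|l$ that contains the rows with $x_i=u$. If there are no such rows, reject.
3. *(Reset.)* If $p$ takes a single value $q$, set $p\leftarrow\{\varepsilon\mapsto q\}$ and $u\leftarrow\varepsilon$.
4. Find the first safe rule $\gamma$ for which $p[l,\gamma]$ is viable.
5. *(Frozen step.)* If $p$ has depth $d$, allow only $\gamma_i(u)$, set $p\leftarrow p[l,\gamma]$, and end the step.
6. *(Open step.)* Otherwise set $\mu_j(v)\leftarrow\{\gamma_j(v)\}$ for all $j,v$.
7. For each triple $(j,v,b)$ in turn, add $b$ to $\mu_j(v)$ if the resulting family is good.
8. Allow $\mu_i(u)$. When the agent executes $b\in\mu_i(u)$, set $p\leftarrow p\langle l,\mu\rangle$ and $u\leftarrow ub$.

The following theorem is proven in Appendices B–D.

**Theorem 1** *For every arena and every $d\in\{1,2,\dots,\infty\}$, the tuple $\sigma^d$ is a decentralized shield. Moreover:*

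*(a) The shield $\sigma^\infty$ is uniformly maximal, and hence maximally permissive. Each agent can compute its mask at time $t$ from its own view in time $t|L|(2|Q||\mathbb A|)^{O(|\mathbb A|^t)}$.*

*(b) For finite $d$, the shield $\sigma^d$ is finite-state and maximal at every horizon $H\le d$.*

*(c) If the arena has span at most $d<\infty$, then $\sigma^d$ is uniformly maximal. The DFA of agent $i$ has at most $2+|Q|\sum_{k=1}^d(|L||\mathbb A_i|)^k$ states. For fixed $d$, $L$ and $\mathbb A$, it can be built in time linear in $|Q|$.*

The coarse arena of an unambiguous shield has span 1 (Appendix C). The case $d=1$ therefore contains both the safety theorem and the permissiveness result of [12], and it does not need their Cartesian hypothesis.

## 6 Lower Bounds

For a fixed arena, an agent can run $\sigma^\infty$ by storing its $O(t)$-bit view and spending time $2^{2^{O(t)}}$ at step $t$. The next theorem matches both bounds up to the constants in the $O(\cdot)$ terms. It also shows that the exponential dependence on $d$ in part (c) is necessary. This section uses exact arenas, and its proofs are in Appendix E.

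**Theorem 2** *There are a fixed, finite, fully observed two-agent MMDP and a fixed centralized shield such that every uniformly maximal decentralized shield satisfies the following.*

*(a) Any Turing machine that computes agent 1's masks takes more than $2^{2^{t-4}}$ operations on some view at time $t$, for infinitely many $t$.*

*(b) For every $t\ge1$, agent 1's shield has at least $2^t$ distinct memory states after $t$ steps. In particular, it is not finite-state.*

*In addition:*

*(c) For every even $d$, there is a two-agent arena with one label, binary actions, $O(d)$ states and span at most $d$, in which every uniformly maximal shield needs at least $2^{d/2}$ states for agent 1.*

One might instead try to start from the output of [12] and add permissions until it is maximal. This fails even for the weaker notion of maximal permissiveness. Let $\sigma^{\mathrm{MAT}}$ denote that output when the initial joint actions are chosen lexicographically.

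**Theorem 3** *For finite three-agent MMDPs, it is undecidable whether $\sigma^{\mathrm{MAT}}$ is maximally permissive. No algorithm can always return a program for a maximally permissive shield whose behavior contains $B(\sigma^{\mathrm{MAT}})$.*

## 7 Broader Impact and Limitations

Our results are theoretical, and we report no experiments. They require shared labels and an accurate model. The lookahead is expensive unless the depth and the action sets are small. Maximal shields are not unique, and maximality does not imply optimal return.

For arenas of unbounded span, $\sigma^\infty$ may need unbounded memory, whereas [12] defines shields as DFAs. Theorem 2 shows that this relaxation is necessary for uniform maximality. Its lower bounds are not claimed for the weaker notion of maximal permissiveness.

## 8 Conclusion & Future Work

Every centralized shield has a computable decomposition that is maximally permissive at all horizons. Bounded span gives finite automata, and the general case requires linear memory and doubly exponential time.

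We do not know whether some finite-state shield is always maximally permissive in the weaker sense. It would also be useful to represent tables symbolically and to measure the effect of small depth limits on learning.

## References

[1] Adalat, O., Hamel-De le Court, E., and Belardinelli, F. Contract-based compositional shielding for safe multi-agent reinforcement learning. arXiv:2606.14130, 2026.

[2] Adalat, O., Hamel-De le Court, E., and Belardinelli, F. Contract-enabled communication for safe multi-agent reinforcement learning. arXiv:2612.00538, 2026.

[3] Alshiekh, M., Bloem, R., Ehlers, R., Könighofer, B., Niekum, S., and Topcu, U. Safe reinforcement learning via shielding. In *AAAI* (2018).

[4] Ben Hadj-Alouane, N., Lafortune, S., and Lin, F. Centralized and distributed algorithms for on-line synthesis of maximal control policies under partial observation. *Discrete Event Dynamic Systems 6* (1996), 379–427.

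[5] Bernstein, D. S., Givan, R., Immerman, N., and Zilberstein, S. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research 27*, 4 (2002).

[6] Berwanger, D., and Mathew, A. B. Infinite games with finite knowledge gaps. arXiv:1411.5820, 2014.

[7] Bloem, R., Könighofer, B., Könighofer, R., and Wang, C. Shield synthesis: Runtime enforcement for reactive systems. In *TACAS* (2015).

[8] Brorholt, A. H., Larsen, K. G., and Schilling, C. Compositional shielding and reinforcement learning for multi-agent systems. In *AAMAS* (2025).

[9] Chandra, A. K., Kozen, D. C., and Stockmeyer, L. J. Alternation. *Journal of the ACM 28*, 1 (1981), 114–133.

[10] ElSayed-Aly, I., Bharadwaj, S., Amato, C., Ehlers, R., Topcu, U., and Feng, L. Safe multi-agent reinforcement learning via shielding. In *AAMAS* (2021).

[11] Hennie, F. C., and Stearns, R. E. Two-tape simulation of multitape Turing machines. *Journal of the ACM 13*, 4 (1966), 533–546.

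[12] Melcer, D., Amato, C., and Tripakis, S. Shield decentralization for safe multi-agent reinforcement learning. In *NeurIPS* (2022).

[13] Melcer, D., Amato, C., and Tripakis, S. Shield decomposition for safe reinforcement learning in general partially observable multi-agent environments. In *Reinforcement Learning Conference* (2024).

[14] Nayyar, A., Mahajan, A., and Teneketzis, D. Decentralized stochastic control with partial history sharing: A common information approach. *IEEE Transactions on Automatic Control 58*, 7 (2013).

[15] Overkamp, A., and van Schuppen, J. H. Maximal solutions in decentralized supervisory control. *SIAM Journal on Control and Optimization 39*, 2 (2000), 492–511.

[16] Peterson, G. L., and Reif, J. H. Multiple-person alternation. In *FOCS* (1979).

[17] Pnueli, A., and Rosner, R. Distributed reactive systems are hard to synthesize. In *FOCS* (1990).

[18] Tripakis, S. Undecidable problems of decentralized observation and control on regular languages. *Information Processing Letters 90*, 1 (2004), 21–28.

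[19] van der Meyden, R., and Wilke, T. Synthesis of distributed systems from knowledge-based specifications. In *CONCUR* (2005).

[20] Yang, H., and Yoshida, N. Generating local shields for decentralised partially observable Markov decision processes. arXiv:2604.06873, 2026.

[21] Yin, X., and Lafortune, S. On maximal permissiveness in partially-observed discrete event systems: Verification and synthesis. In *WODES* (2016).

## A Deciding Viability

**Lemma 1**

*(a) Every restriction of a viable table is viable.*

*(b) A table with at most one value is viable.*

*(c) A table is viable if all its components are.*

*(d) The viable tables of depth $k$ form the largest set $W_k$ of depth-$k$ tables with the following property: for all $p\in W_k$ and $l\in L$, some rule $\gamma$ is safe at $(p,l)$ and has $p[l,\gamma]\in W_k$.*

Proof: For (a), use the same plan. For (b), every agent starts from the common value, simulates the arena, and plays its part of the first safe joint action. For (c), distinct components share no part $x_i$, so their plans can be combined.

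For (d), suppose $p$ has a safe plan $s$. Then $\gamma_i(v)=s_i(v,l)$ is a safe rule, and $(v,\lambda)\mapsto s_i(v,l\lambda)$ is a safe plan for $p[l,\gamma]$. The viable tables therefore have the stated property and lie in $W_k$.

Conversely, fix a suitable rule for each pair in $W_k\times L$. Starting from $p\in W_k$, every label sequence determines a sequence of tables and rules. Let agent $i$ apply the current rule to $x_i$. By induction, as long as the labels are possible in row $x$, the current table records that row's arena state and the action played is safe. Hence $p$ is viable. ∎

We compute $W_k$ by starting from all tables and repeatedly deleting those that violate the property. There are $(|Q|+1)^{|\mathbb A|^k}$ tables and at most $|\mathbb A|^{|\mathbb A|^k}$ rules. The computation therefore takes time
$$|L|(2|Q||\mathbb A|)^{O(|\mathbb A|^k)}.\tag{1}$$

## B Safety of the Decentralized Shield

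We first analyze one step. Families are compared by inclusion of each entry.

**Lemma 2** *If $p=p|l$ is viable, then line 4 finds a rule. Lines 6–7 produce a good family that is not strictly contained in any good family.*

Proof: The rule exists by Lemma 1(d). The expansion of the family in line 6 maps $x\gamma(x)$ to $p[l,\gamma](x)$. A safe plan for $p[l,\gamma]$ gives one for this expansion by ignoring the last action in each row. So the initial family is good, and line 7 preserves goodness.

A family contained in a good family is safe, and its expansion is a restriction of a viable table. It is therefore good. Suppose the final family $\mu$ is contained in a good family $\mu'$, and let $b\in\mu'_j(v)$. When $(j,v,b)$ was considered, the proposed family was contained in $\mu'$, so it was accepted. Hence $\mu=\mu'$. ∎

The next lemma shows that the agents agree on their table and that every row represents an allowed trace.

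**Lemma 3** *Let $(w,l)$ be a step with $w\in B(\sigma^d)$. After line 3, all agents hold the same viable table $p=p|l$. There are traces $w_x\in B(\sigma^d)$, one for each row $x$, which have the labels of $w$, include $w$, and satisfy:*

- *(I1) $q(w_x)=p(x)$;*
- *(I2) at the same point of the run along $w_x$, every agent $i$ holds $(p,x_i)$;*
- *(I3) $x_i=y_i$ implies $\pi_i(w_x)=\pi_i(w_y)$.*

Proof: We show by induction that the same assertion, without $p=p|l$, holds before line 1. Initially it holds with $w_\varepsilon=\varepsilon$, by Lemma 1(b).

Assume it holds before line 1, and write $w=w_{x^*}$. By (I1), the row $x^*$ survives in $p|l$. By (I2), every agent selects the component containing $x^*$. Along $w_x$, for any other row $x$ of that component, the agents select the same component on label $l$. The component is viable by Lemma 1(a), so line 2 preserves the assertion. If line 3 resets, keep only $w_\varepsilon=w$ and apply Lemma 1(b). This proves the lemma at the current step.

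At a frozen step, replace each $w_x$ by $w_x(l,\gamma(x))$. At an open step, put $w_{xa}=w_x(l,a)$ for $a\in\mu(x)$. In both cases the actions are safe and the new table is viable, by Lemma 2. By (I2), these are exactly the actions allowed at $(w_x,l)$. The new traces thus lie in $B(\sigma^d)$ and include every allowed extension of $w$ on $l$.

Properties (I1) and (I2) follow from the updates. For (I3), two new rows with the same part for agent $i$ come from old rows with the same part, and agent $i$ takes the same action in both. ∎

At a step $(w,l)$ with $w=w_x$, the allowed joint actions are $\{\gamma(x)\}$ or $\mu(x)$. Each set is nonempty and contained in $C(p(x),l)=C(q(w),l)$. This proves that $\sigma^d$ is a decentralized shield.

## C The Decentralized Shield is Maximally Permissive

**Lemma 4** *Let $\tau$ be a decentralized shield with $B_H(\tau)\supseteq B_H(\sigma^d)$. Let $(w,l)$ be an open step with $w\in B(\sigma^d)$ and $|w|<H$. Then $\tau$ and $\sigma^d$ allow the same joint actions at $(w,l)$.*

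Proof: Take $p$ and the traces $w_x$ from Lemma 3, and let $\mu$ be the family computed at this step. Each $w_x$ lies in $B(\tau)$. Define
$$\mu'_i(x_i)=\tau_i(\pi_i(w_x),l)$$
for the rows $x$, and put $\mu'_i(v)=\mathbb A_i$ if $v$ is not agent $i$'s part of any row. This is well defined by (I3). By (I1) and Definition 2, it is a safe family.

We claim that $\mu'$ is good. In row $xa$ of its expansion, let agent $i$ start from the view $\pi_i(w_x)(l,a_i)$ and always play the first action allowed by $\tau_i$. By (I3), its choices depend only on $x_ia_i$ and the future labels, so they form a plan. Every resulting trace stays in $B(\tau)$, so the plan is safe.

Next, let $x$ be a row and $a\in\mu(x)$. By (I2), the trace $w_x(l,a)$ lies in $B_H(\sigma^d)$ and hence in $B(\tau)$. Thus $a\in\mu'(x)$. All entries of $\mu$ are nonempty, so $\mu$ is contained in $\mu'$. Lemma 2 gives $\mu=\mu'$. The conclusion follows because $w$ is one of the $w_x$. ∎

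Suppose all steps of $\sigma^d$ up to time $H$ are open, and $B_H(\tau)\supsetneq B_H(\sigma^d)$. A shortest trace in the difference has the form $w(l,a)$ with $w\in B(\sigma^d)$, which contradicts Lemma 4. So $\sigma^d$ is maximal at horizon $H$.

At time $t$, the table tested in line 5 has depth at most $t-1$. All steps are therefore open if $d=\infty$, and the first $d$ steps are open otherwise. This proves the maximality claims in Theorem 1(a) and (b). For (c) we need one more fact.

**Lemma 5** *Algorithm 1 resets at every certain step $(w,l)$ with $w\in B(\sigma^d)$.*

Proof: After line 2 the table is connected, and the proof of Lemma 3 gives (I1) and (I3) at that point. By (I3), every step $(w_x,l)$ is connected to $(w,l)$. Certainty and (I1) imply that the table has a single value. ∎

If the span is at most $d$, the latest reset is always fewer than $d$ steps old. Every step is then open, so $\sigma^d$ is uniformly maximal.

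**Unambiguous inputs.** By Definition 13 of [12], two safe joint actions of an unambiguous shield that agree in some coordinate lead either to the same state or to states with disjoint label sets.

We show by induction on time that linked steps of the coarse arena have the same state. Suppose $(w(l,a),l')$ and $(w'(l,a'),l')$ are linked through agent $i$. Then $(w,l)$ and $(w',l)$ are linked, so $q(w)=q(w')$. Also $a_i=a'_i$, and both successors admit $l'$. The successors must coincide, so the span is 1.

If the shield is also Cartesian, each agent can track the state and allow its factor of the safe set. This shield admits every arena trace, so every maximally permissive shield does too.

## D Time and Memory Analysis

At time $t$, Algorithm 1 tests only tables of depth at most $t$. Line 7 makes at most $\sum_i|\mathbb A_i|^t\le|\mathbb A|^t$ tests. Replaying the agent's view and applying (1) at each step gives the time bound in Theorem 1(a).

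For finite $d$, the memory $(p,u)$ has at most $\sum_{k=0}^d|\mathbb A_i|^k(|Q|+1)^{|\mathbb A|^k}$ values. Adding a rejecting sink for impossible labels and forbidden actions gives a DFA. This completes (b).

Now suppose the span is at most $d$. After any step, the memory is determined by the arena state at the latest reset and the agent's view since that reset. This view has length between 1 and $d$. Adding the initial state and the sink gives the state bound in (c).

It remains to bound the construction time, where arena lookups have unit cost. For fixed $d,L,\mathbb A$, there are $O(|Q|)$ transitions, and each needs a bounded number of viability tests. We perform these tests by the following recursion:

> A table $p$ is viable if and only if, for every $l$ and every component $K$ of $p|l$ with at least two values, some rule $\gamma$ is safe at $(K,l)$ and has $K[l,\gamma]$ viable.

Necessity follows from Lemma 1(a) and (d). For sufficiency, use a constant safe rule on each single-valued component, so that its successor is viable by Lemma 1(b). Combine the rules of all components. The resulting successor is viable by Lemma 1(a) and (c), so $p$ is viable by Lemma 1(d).

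Every table tested is represented by arena traces that have common labels and satisfy (I1) and (I3). This follows from the trace extensions in the proof of Lemma 3, which for these two properties need only safe actions. If a component $K$ has two values, then $(w_x,l)$ is uncertain for each of its rows.

Along nested calls, the row sets can only shrink, and each trace grows by one step. A chain of $d$ such components would thus give a trace with $d$ consecutive uncertain steps. The recursion therefore has depth at most $d$, and its branching depends only on $d,L,\mathbb A$. Each test takes time independent of $|Q|$. This completes the proof of Theorem 1. ∎

## E Proofs of the Lower Bounds

We describe each instance by a finite MMDP and a safety DFA. Its centralized shield is obtained by solving the usual safety game and keeping all actions that stay in the winning region. Masks that satisfy the specification without deadlock never leave that region. It therefore suffices to check them against the specification.

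### E.1 Forcing permissions

**Lemma 6** *Let $\sigma$ be uniformly maximal, $\tau$ a decentralized shield, and $\lambda$ a label sequence. Suppose every trace in $B(\sigma)$ whose labels form a prefix of $\lambda$ lies in $B(\tau)$. Then $B(\sigma)$ and $B(\tau)$ contain the same traces with labels $\lambda$.*

Proof: We use induction on $|\lambda|$, the empty case being trivial. Let $\tau'$ use the masks of $\tau$ when the labels so far, including the current one, have $\lambda$ as a prefix. Let it use the masks of $\sigma$ otherwise.

At the switch, the trace lies in $B(\sigma)$ and hence in $B(\tau)$, so $\tau'$ is a decentralized shield. The hypothesis gives $B_{|\lambda|}(\tau')\supseteq B_{|\lambda|}(\sigma)$, and maximality gives equality. By induction, every trace of $B(\tau)$ with labels $\lambda$ has its longest proper prefix in $B(\sigma)$. It therefore lies in $B(\tau')$, and so in $B(\sigma)$. ∎

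**Proof of Theorem 2(c).** Take Example 1 with $m=d/2$, and let $\sigma$ be uniformly maximal. Apply Lemma 6 with the replay shield and $|\lambda|=m$. It follows that $\sigma$ allows every pair of first words.

Suppose two distinct words $\alpha,\tilde\alpha$ leave agent 1 in the same memory state. From then on, let both agents take their first allowed action. Agent 1 writes the same second word in both cases. Give agent 2 the first word $\alpha$. Its second word must equal agent 1's in one case and differ from it in the other, although its view is the same in both. This is impossible, so agent 1 needs $2^m$ states. ∎

### E.2 Checking a computation with two agents

A *cellular game* has a finite alphabet $\Gamma$, a set of rejecting symbols, and a local update function $\rho$. On input $z\in\{0,1\}^m$ with $m\ge1$, its tape has cells $0,\dots,2^m-1$. In the initial contents $c_0$, cell 0 holds a start symbol, cell $2^{j-1}$ holds $z_j$ for $1\le j\le m$, and all other cells are blank. Positions $-1$ and $2^m$ always hold a border symbol $\#$.

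In round $r\ge0$, an opponent chooses a bit $e_r$, and then the player chooses a bit $h_r$. The tape becomes
$$c_{r+1}(j)=\rho\big(c_r(j-1),c_r(j),c_r(j+1),e_r,h_r\big).$$
The input is *won* if the player can avoid rejecting symbols forever.

Two agents simulate the game as follows. In an *input phase*, the labels spell out $z$, and each agent must play one bit per step. These bits, least significant first, form *addresses* $\alpha$ for agent 1 and $\beta$ for agent 2.

A DFA independent of $m$ can determine whether $\alpha-\beta$ is $-1$, $0$ or $1$, and whether $\beta$ is $0$ or $2^m-1$. It can also determine $c_0(\beta)$, by noting whether $\beta$ has exactly one nonzero bit and recording the label at that bit.

In round $r$ of the later *game phase*, the label announces $e_r$. Agent 1 must play a pair $(s,h)$ and agent 2 a tuple $(s_{-1},s_0,s_1,h')$, where the $s$-entries lie in $\Gamma\cup\{\#\}$ and $h,h'$ are bits. The DFA checks:

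1. $h=h'$.
2. If $\alpha=\beta+j$ with $j\in\{-1,0,1\}$, then $s=s_j$. If $\beta=0$, then $s_{-1}=\#$. If $\beta=2^m-1$, then $s_1=\#$.
3. In round 0, $s_0=c_0(\beta)$. Later, $s_0$ is the value of $\rho$ on agent 2's previous triple, the previous opponent bit and the previous $h'$.
4. The symbol $s_0$ is not rejecting.

A *scheme* for $z$ specifies each agent's action in round $r$ as a function of its own address and $e_0,\dots,e_r$. It is *consistent* if all checks pass for all address pairs and all opponent moves.

**Lemma 7** *A consistent scheme for $z$ exists if and only if $z$ is won. In a consistent scheme, all addresses use the same player moves, and agent 1 reports $c_r(\alpha)$ in round $r$.*

Proof: If $z$ is won, both agents follow the same winning strategy and report the true tape contents.

Conversely, take a consistent scheme. Check 1 holds for every address pair, so the player move depends only on the opponent's moves. This defines a strategy, and hence tapes $c_r$.

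We show by induction that agent 2 reports $s_0=c_r(\beta)$ at every address. Check 3 gives this for $r=0$. If it holds in round $r$, then check 2 with $\beta=\alpha$ shows that agent 1 reports $c_r(\alpha)$ at every address. The other cases of check 2 then show that agent 2's entire triple is correct. Check 3 gives the claim for round $r+1$. By check 4, no rejecting symbol ever appears. ∎

### E.3 Proof of Theorem 2(a) and (b)

We use two standard results. By the deterministic time hierarchy theorem [11], some binary language $Z_0$ is decidable in time $O(2^{2^k})$, but not $O(2^{2^{k-1}})$, on inputs of length $k$. By [9], every language decidable in time $2^{O(2^m)}$ is accepted by an alternating Turing machine in space $O(2^m)$.

Apply the second result to $Z=0\{0,1\}^*\cup1Z_0$. A step counter makes every branch of the machine halt, and we may assume binary branching. After enlarging its alphabet, the machine fits on one tape of $2^m$ cells. It begins by collecting its input from the cells $2^{j-1}$.

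Store the head and control state in the scanned cell. Let $e_r$ resolve universal choices and $h_r$ existential choices. Accepting configurations remain fixed, and symbols containing the rejecting state are rejecting. This is a cellular game whose won inputs are exactly $Z$. We add a separate track with a token that starts in cell 0 and moves right once per round. Cell $j$ holds the token exactly in round $j$.

The MMDP has $\mathbb S=L=\{0,1,\mathsf{end},\bar0,\bar1\}$, with $f$ the identity. Its transitions ignore the actions. It starts at 0 or 1, and from either it can move to 0, 1 or $\mathsf{end}$. From the other states it can move to $\bar0$ or $\bar1$.

The unbarred bits form the input phase. At $\mathsf{end}$, agent 2 must play 0, and agent 1 must play either *quit* or *go*. After quit, everything is safe. After go, the barred labels form the game phase and checks 1–4 apply.

Let $\tau$ allow all address bits and always allow quit. When $z\in Z$, it also allows go, and the agents then follow a consistent scheme. When $z\notin Z$, their later actions are arbitrary. This is a decentralized shield, so in particular the centralized shield exists.

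Let $\sigma$ be uniformly maximal. Lemma 6 with $\lambda=z$ shows that $\sigma$ allows every address pair on every input. We claim that
$$z\in Z\iff\sigma_1\text{ allows go after }z\text{ at all }2^{|z|}\text{ addresses}.\tag{2}$$
The forward direction is Lemma 6 with $\lambda=z\,\mathsf{end}$. For the converse, let agent 1 choose go, and let both agents afterwards take their first allowed actions. This is a consistent scheme, so Lemma 7 gives $z\in Z$.

For (a), suppose that for all large $t$, the masks at time $t$ can be computed in at most $2^{2^{t-4}}$ operations. Given $y$ of length $k$, apply (2) to $z=1y$. This needs $2^{k+1}$ masks at time $k+2$. It decides $Z_0$ in time $O(2^{k+1}2^{2^{k-2}})=O(2^{2^{k-1}})$, a contradiction.

For (b), take $z=0^t\in Z$. If two addresses left agent 1 in the same memory state, they would make identical reports in the scheme just constructed. By Lemma 7, they report the token in different rounds. All $2^t$ memory states are therefore distinct. ∎

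### E.4 Proof of Theorem 3

Given a deterministic Turing machine $N$ with a one-way infinite tape, build a cellular game that ignores the input and both players' moves. It simulates $N$ on blank tape, rejects if $N$ halts, and freezes without rejecting if $N$ runs out of cells. Every input is won if and only if $N$ never halts.

The MMDP begins with a special start label. At this step agents 1 and 2 must play 0, and agent 3 chooses quit or go, with quit first in the action order. The MMDP records the choice without showing it in the label. An input phase of arbitrary positive length follows, during which agents 1 and 2 must play bits.

After quit, the input phase ends in an absorbing label $\bot$, at which everything is safe. After go, it ends with an unconstrained step labeled $\mathsf{end}$, followed by the game phase with checks 1–4. Agent 3 is unconstrained after the first step. The centralized shield uses a single accepting state $g_{\mathrm{quit}}$ for the whole quit branch, and separate states for the go branch.

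At the first step, the algorithm of [12] selects quit. It rejects go, which is either unsafe or leads to a different state that shares the label 0 with $g_{\mathrm{quit}}$. At $g_{\mathrm{quit}}$, each safe set is Cartesian and has a single successor, so all safe actions are kept. Thus $B(\sigma^{\mathrm{MAT}})$ consists of the empty trace and all arena traces that begin with quit.

A shield with strictly larger behavior must allow go. During the input phase, agents 1 and 2 have the same views in both branches. Such a shield therefore allows all address pairs after go as well. Its first allowed actions give a consistent scheme for every input. By Lemma 7, $N$ never halts.

Conversely, if $N$ never halts, we can add go and prescribe truthful reports in the game phase. This gives a strictly larger behavior. Hence $\sigma^{\mathrm{MAT}}$ is maximally permissive exactly when $N$ halts.

It also follows that a maximally permissive shield whose behavior contains $B(\sigma^{\mathrm{MAT}})$ allows go exactly when $N$ never halts. An algorithm that returned a program for such a shield would decide the halting problem by evaluating agent 3's first mask. ∎
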